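\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Realization theorem for sets of sub-Lorentzian longest paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the topology of the set of all longest paths between two points of a Carnot group whose left-invariant sub-Lorentzian structure is given by a quadratic form. For each $n$ we construct one group of step~3 in which every non-empty compact subset of $\R^n$ is homeomorphic to such a set, for two points at positive distance. The step cannot be lowered: in step~2 the longest paths between points at positive distance form a finite polyhedron. The group has to depend on $n$, and some infinite-dimensional compact metric spaces occur in no group.
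\end{abstract}

\section{Problem statement}

Two chronologically related events of Minkowski space are joined by exactly one longest path, the straight segment. On a real-analytic globally hyperbolic Lorentzian manifold such events may be joined by many longest paths, but these are geodesics, and their initial velocities form a compact analytic set. We want to know what remains of this picture under a nonholonomic constraint.

Let $G$ be a Carnot group. Thus $G$ is connected and simply connected, and its Lie algebra $\g=\g_1\oplus\dots\oplus\g_k$ is graded and generated by the first layer $V=\g_1$. The number $k$ of non-zero layers is the \emph{step}. Every Lipschitz curve $X(\cdot)$ in $V$ with $X(0)=0$ has a unique horizontal lift to $G$ starting at $\id$, and we identify the curve with its lift.

\begin{definition}
A \emph{quadratic sub-Lorentzian structure} on $G$ consists of a symmetric bilinear form $g$ of signature $(1,r)$ on $V$ and one of the two convex cones $C^+$ that make up the set $\{g(a,a)\ge0\}$. Put $\nu(a)=\sqrt{g(a,a)}$ for $a\in C^+$. A path is \emph{admissible} if $\dot X\in C^+$ almost everywhere, and its \emph{length} is $\ell=\int\nu(\dot X)$. The distance $\dist(\id,P)$ is the supremum of the lengths of admissible paths from $\id$ to $P\in G$.
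\end{definition}

We will often use the reverse Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
g(a,b)\ge\nu(a)\nu(b),\qquad a,b\in C^+\setminus0,
\end{equation}
in which equality holds only for proportional vectors.

Fix a linear function $t$ on $V$ that is positive on $C^+\setminus0$. Unless stated otherwise, admissible paths are parametrized by $t$. All admissible paths from $\id$ to $P$ are then defined on the same segment $[0,T]$.

\begin{definition}
The \emph{set of longest paths} $\LL(P)$ is the set of admissible paths from $\id$ to $P$ of length $\dist(\id,P)$, with the topology of uniform convergence.
\end{definition}

L.\,V.~Lokutsievskiy and A.\,V.~Podobryaev~\cite[Corollary~1]{lp} proved that $\LL(P)\ne\varnothing$ for every reachable point $P$. They reduce the problem to a differential inclusion whose solution set is compact~\cite[Ch.~2, \S\,7, Theorem~3]{filippov}, so their proof also shows that $\LL(P)$ is compact.

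We ask the converse question: \emph{which non-empty compact metric spaces are sets of longest paths?} In step~3 all finite-dimensional ones are (Theorem~\ref{th:main}). In step~2, at positive distance, only polyhedra can be (Theorem~\ref{th:two}). In infinite dimension there is an obstruction, valid for all the structures covered by the existence theorem of~\cite{lp} (Theorem~\ref{th:dim}).

\section{Carnot groups defined by 1-forms}

We will specify a Carnot group by listing the integrals that the endpoint of a path determines.

\begin{lemma}\label{lem:group}
Let $\W$ be a space of 1-forms on a finite-dimensional vector space $V$, spanned by forms whose coefficients are homogeneous polynomials of a common degree less than $k$. Suppose that $\W$ contains the constant forms and is invariant under translations. Then there is a Carnot group $G$ of step at most $k$, with first layer $V$, such that the lifts of two curves have the same endpoint if and only if each form of $\W$ has equal integrals along these curves.
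\end{lemma}

\begin{proof}
Let $\mathbb F$ be the free Carnot group of step $k$ over $V$. The endpoint of the lift of a curve to $\mathbb F$ is the collection of its iterated integrals of order at most $k$, see~\cite{chen}. The integral of $\omega\in\W$ is a linear combination of these, so it is a continuous function $I_\omega$ of the endpoint. Concatenation of curves gives
\[
I_\omega(PP')=I_\omega(P)+I_{\omega^P}(P'),
\]
where $\omega^P\in\W$ is the translate of $\omega$ by the projection of $P$ to $V$. Call two points equivalent if all the functions $I_\omega$ agree at them. Equivalent points have the same projection, so the equivalence is preserved by left and right multiplication. Its classes are therefore the cosets of a closed normal subgroup $N\subset[\mathbb F,\mathbb F]$. This subgroup is invariant under dilations, hence it is connected and its Lie algebra is graded. Take $G=\mathbb F/N$.
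\end{proof}

\section{Realization Theorem}

\begin{theorem}\label{th:main}
For every $n\ge1$ there is a Carnot group $G$ of step~$3$ with a quadratic sub-Lorentzian structure that has the following property. For every non-empty compact set $K\subset\R^n$ there is a point $P\in G$ such that $\dist(\id,P)>0$ and $\LL(P)$ is homeomorphic to $K$.
\end{theorem}

Every finite-dimensional compact metric space embeds in some $\R^n$. So the longest paths between two points can form a convergent sequence with its limit, a Cantor set, a solenoid or a Menger sponge. We first show the mechanism on a small example.

\begin{example}\label{ex:segment}
Let $V=\R\times\mathbb C$, with points $X=(t,x)$ and $g(X,X)=t^2-|x|^2$. The vector $q(x)=(|x|^2,x^2)$ is lightlike for $x\ne0$. Let $\W$ be spanned by the constant forms, the area form $\frac12\mathrm{Im}(\bar x\,dx)$, the form $\omega=g(q(x),dX)$, and its derivatives with respect to $\mathrm{Re}\,x$ and $\mathrm{Im}\,x$.

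By~\eqref{eq:cs}, an admissible path has $\int\omega=0$ exactly when $\dot x=x^2/|x|^2$ wherever $x\ne0$. The two derivatives of $\omega$ then vanish along it as well. If $x(0)=x(T)=0$, the point $x$ either rests at $0$ or runs at the speed of light around circles tangent to the real axis at $0$. If their radii are $r_i$, the length is $T-2\pi\sum r_i$. Prescribe $T>2\pi$ and the oriented area $\pi$, so that $\sum\pm r_i^2=1$. A longest path then makes just one circle, of radius~1, and may begin it at any moment of $[0,T-2\pi]$. Hence $\LL(P)$ is a segment.
\end{example}

In the general case the circles are replaced by lightlike arcs that depend on a point $\theta$ of the unit sphere $S^n\subset\R^{n+1}$ and on a vector $\alpha=(\alpha_0,\dots,\alpha_{n+1})\in\R^{n+2}$. The endpoint in $G$ determines $\alpha$ but not $\theta$. The binary digits of $\alpha$ control how much length is lost on the arc, as a function of $\theta$. We make this loss minimal exactly on $K$.

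\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{A polynomial system.} Put
\begin{gather*}
m(s)=2^{s^2},\qquad H(\beta,\theta)=-\cos2\pi\beta_0+\sum_{i=1}^{n+1}\theta_i\sin2\pi\beta_i,\\
\varphi_\alpha(s,\theta)=m(s)^4\exp\Big(-m(s)^8\sin^2\pi s+sH\big(m(s)\alpha,\theta\big)\Big).
\end{gather*}
Let $y_\alpha(s)$ be the vector with components $m(s)$, $\cos\pi s$, $\sin\pi s$, $\cos(2\pi m(s)\alpha_i)$ and $\sin(2\pi m(s)\alpha_i)$, where $0\le i\le n+1$. It solves an equation $dy/ds=Y(s,\alpha,y)$ with a polynomial right-hand side. The function $U=\frac12(s^3+\log\varphi_\alpha)$ vanishes at $s=0$, and $dU/ds=R(s,\alpha,\theta,y_\alpha(s))$ for some polynomial $R$.

Introduce the variables $p=(s,\alpha,a,\theta,z)$, where $a$ and $z$ have the same dimension as $y$, and two scalars $\rho,\xi$. Consider the autonomous system
\begin{equation}\label{eq:system}
\begin{gathered}
s'=s,\qquad \alpha'=0,\qquad a'=0,\qquad\theta'=0,\qquad z'=Y(s,\alpha,a+sz)-z,\\
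\rho'=(1-3s^3)\rho,\qquad \xi'=(sR-3s^3)\xi+R\rho.
\end{gathered}
\end{equation}
Here $R=R(s,\alpha,\theta,a+sz)$, and the prime is the derivative with respect to a parameter $\sigma$. For every $\alpha$ and every $\theta\in S^n$ it has the solution
\begin{equation}\label{eq:solution}
s=e^\sigma,\qquad a=y_\alpha(0),\qquad z=\frac{y_\alpha(s)-a}{s},\qquad\rho=se^{-s^3},\qquad\xi=e^{-s^3}(e^U-1).
\end{equation}

We rewrite the system as a homogeneous quadratic one. Let $k\ge3$ bound the degrees of $Y(s,\alpha,a+sz)$ and $sR$ as polynomials in $p$. Let $e(p)$ be the vector of all monomials in $p$ of degree at most $k$, and put
\begin{equation}\label{eq:veronese}
x=\big(\rho\,e(p),\,\xi\big)\in\R^d.
\end{equation}
For $\rho\ne0$ this map is an embedding. The coordinate of $\R^d$ that corresponds to $\rho\mu$, where $\mu$ is a monomial, is denoted by $x_\mu$. Thus $x_1=\rho$ and $x_s=\rho s$, and the vectors $x_\alpha,x_a,x_\theta,x_z$ have the same meaning.

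By~\eqref{eq:system}, the product $\rho(\rho\mu)'$ is $\rho^2$ times a polynomial in $p$ of degree at most $2k$, so it is a quadratic form in $x$. The same is true of $\rho\xi'$. Hence there is a homogeneous quadratic map $F:\R^d\to\R^d$ such that
\[
\rho\,x'=F(x)
\]
along all solutions of~\eqref{eq:system}. We take the $x_1$-component of $F$ to be $x_1(x_1-3x_{s^3})$.

Let $Q$ be the quadratic map with components $|x_\theta|^2-x_1^2$ and $x_1x_{\mu\tilde\mu}-x_\mu x_{\tilde\mu}$, where $\deg\mu\tilde\mu\le k$. It vanishes at the points~\eqref{eq:veronese} with $\theta\in S^n$. Conversely, let $Q(x)=0$. If $x_1\ne0$, then $x$ is such a point. If $x_1=0$, then $x_s=0$.

\medskip
\emph{The group.} Write $(F(x),Q(x))=B(x\otimes x)$ with a linear map $B$. Fix $\kappa>\|B\|$ and put $h(x)=(\kappa^2-B^*B)^{1/2}(x\otimes x)$, so that $|F|^2+|Q|^2+|h|^2=\kappa^2|x|^4$. Define
\begin{gather*}
V=\R\times\R^d\times\R^{d^2}\times\R,\qquad X=(t,x,w,v),\qquad g(X,X)=t^2-|x|^2-|w|^2-v^2,\\
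q(x)=\big(\kappa|x|^2,\,F(x),\,h(x),\,0\big),
\end{gather*}
and let $C^+$ be the cone on which $t\ge0$. Then
\begin{equation}\label{eq:null}
g(q(x),q(x))=|Q(x)|^2,\qquad q(x)\in C^+.
\end{equation}
Let $\W$ be spanned by the constant forms and the forms
\begin{equation}\label{eq:forms}
\omega=g(q(x),dX),\qquad g(\partial_iq(x),dX),\qquad \Pi(x_1,x_\alpha,x_a,v)\,dx_s.
\end{equation}
Here $\partial_i$ runs over the partial derivatives on $\R^d$, and $\Pi$ runs over the polynomials of degree at most~2. Lemma~\ref{lem:group} gives a Carnot group $G$ of step at most~3, which depends only on $n$. Once the rest of the statement is proved, Theorem~\ref{th:two} shows that the step equals~3.

\medskip
\emph{Lightlike arcs.} Let $x^{\alpha,\theta}(s)$ be the image of the solution~\eqref{eq:solution} under the map~\eqref{eq:veronese}. It is divisible by $s$, so the vector
\[
\lambda_\alpha(s,\theta)=\frac{q(x^{\alpha,\theta}(s))}{s^2e^{-s^3}}
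\]
is continuous in $(\alpha,s,\theta)$ for $s\ge0$. It is lightlike by~\eqref{eq:null}. Put $X^{\alpha,\theta}(S)=\int_0^S\lambda_\alpha(s,\theta)\,ds$. The $x$-component of this curve is $x^{\alpha,\theta}(S)$, and its $v$-component is zero.

As $s\to\infty$, both $|p|$ and $\varphi_\alpha$ are at most $e^{O(s^2)}$. Here and below, estimates are uniform for $\theta\in S^n$ and bounded $\alpha$. Consequently $x^{\alpha,\theta}(s)\to0$, and the $t$-component of $\lambda_\alpha$ is
\[
\tau_\alpha=\kappa\Big(e^{-s^3}|e(p)|^2+s^{-2}\big(\sqrt{\varphi_\alpha}-e^{-s^3/2}\big)^2\Big)=\frac{\kappa\varphi_\alpha}{s^2}+O(e^{-s}).
\]
Whenever $t_\alpha(\theta)=\int_0^\infty\tau_\alpha\,ds$ is finite, the arc $X^{\alpha,\theta}$ has an endpoint
\[
D_\alpha(\theta)=\big(t_\alpha(\theta),\,0,\,w_\alpha(\theta),\,0\big),\qquad |w_\alpha(\theta)|\le t_\alpha(\theta).
\]

For integers $j\to\infty$ we have
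\begin{equation}\label{eq:spike}
\int_{j-1/2}^{j+1/2}\tau_\alpha\,ds=(1+o(1))\,\frac{\kappa}{\sqrt\pi\,j^2}\,e^{jH(m(j)\alpha,\theta)}+O(e^{-j}).
\end{equation}
Indeed, on the interval $|s-j|\le m(j)^{-2}$ we have $m(s)=m(j)+O(j/m(j))$. So $sH(m(s)\alpha,\theta)$ differs there from its value at $s=j$ by $o(1)$, and the integral of $m^4\exp(-m^8\sin^2\pi s)$ over this interval tends to $\int_\R e^{-\pi^2r^2}dr=1/\sqrt\pi$. For the remaining values of $s$ and $j\ge4$ we have $m(s)^4|\sin\pi s|\ge2^{j^2}$, whence $\varphi_\alpha\le\exp(O(j^2)-4^{j^2})$.

Call $\alpha$ \emph{dyadic} if its coordinates are dyadic rationals. In this case there is $j_0$ such that $m(j)\alpha$ is an integer vector, and $H(m(j)\alpha,\theta)=-1$, for all $j\ge j_0$. By~\eqref{eq:spike}, the integral that defines $D_\alpha$ converges uniformly, so $D_\alpha$ is continuous on $S^n$.

\begin{lemma}\label{lem:approx}
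For every dyadic $\alpha$ and every continuous function $\psi\ge0$ on $S^n$ there are dyadic vectors $\alpha^j\to\alpha$ such that, uniformly on $S^n$,
\[
t_{\alpha^j}=t_\alpha+\psi+o(1),\qquad |w_{\alpha^j}-w_\alpha|\le\psi+o(1).
\]
\end{lemma}

\begin{proof}
The second relation follows from the first. Since the vectors $\lambda_\alpha$ are lightlike, for each fixed $S$ we get
\[
|w_{\alpha^j}-w_\alpha|\le o(1)+\int_S^\infty(\tau_{\alpha^j}+\tau_\alpha)\,ds=\psi+2\int_S^\infty\tau_\alpha\,ds+o(1),
\]
and the last integral is uniformly small for large $S$.

We prove the first relation for $\psi=\exp(b_0+\langle b,\theta\rangle)$, where $b_0\in\R$ and $b\in\R^{n+1}$. For large $j$ the equations
\[
-j\cos2\pi\beta_0=b_0+\log\frac{\sqrt\pi\,j^2}{\kappa},\qquad j\sin2\pi\beta_i=b_i\quad(1\le i\le n+1)
\]
have a solution in $[-\frac12,\frac12]^{n+2}$. Round its coordinates to multiples of $4^{-j}$, call the result $\beta^j$, and put $\alpha^j=\alpha+\beta^j/m(j)$. By~\eqref{eq:spike}, the integral of $\tau_{\alpha^j}$ over $[j-\frac12,j+\frac12]$ tends to $\psi$.

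For $l>j$ the vector $m(l)\alpha^j$ is integer, because $4^j$ divides $m(l)/m(j)$. For $j_0\le l<j$ it is within $O(4^{-j})$ of an integer vector. So for large $j$ we have $H(m(l)\alpha^j,\theta)\le-\frac12$ in both cases, and the interval around $l$ contributes $O(e^{-l/2})$, uniformly in $j$. Moreover, $\tau_{\alpha^j}\to\tau_\alpha$ uniformly on bounded intervals. Hence the integral of $\tau_{\alpha^j}$ outside $[j-\frac12,j+\frac12]$ tends to $t_\alpha$, as required.

By a diagonal argument, the set of functions $\psi$ for which the first relation can be achieved at every dyadic $\alpha$ is closed under sums and uniform limits. Any continuous $\psi\ge0$ is the uniform limit, as $N\to\infty$, of the functions
\[
\int_{S^n}e^{N\langle b,\theta\rangle}\psi(b)\,db\ \Big/\int_{S^n}e^{N\langle b,\theta\rangle}\,db.
\]
The denominator does not depend on $\theta$, and the Riemann sums of the numerator are sums of the exponentials considered above.
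\end{proof}

Put $\Lambda=3+2\max_\theta t_0(\theta)$, where $t_0$ corresponds to $\alpha=0$.

\begin{lemma}\label{lem:length}
Let $f:S^n\to(0,L]$ be continuous, and let $X_*=(L+\Lambda,0,0,1)$. There is $\alpha\in\R^{n+2}$ such that for all $\theta\in S^n$ the time $t_\alpha(\theta)$ is finite, the vector $X_*-D_\alpha(\theta)$ lies in $C^+$, and $\nu(X_*-D_\alpha(\theta))=f(\theta)$.
\end{lemma}

\begin{proof}
We need to make the function
\[
\psi_\alpha=L+\Lambda-t_\alpha-\sqrt{f^2+1+|w_\alpha|^2}
\]
vanish. We construct dyadic vectors $\alpha^l$ with $\psi_{\alpha^l}>0$ and nested closed balls $B_l$ centred at them. The choice of $\Lambda$ allows us to start with $\alpha^1=0$.

Given $\alpha^l$, choose first $S_l\ge l$ and then the ball $B_l$ (inside $B_{l-1}$ if $l>1$) so that
\begin{equation}\label{eq:ball}
|X^{\alpha,\theta}(S_l)-D_{\alpha^l}(\theta)|<1/l\qquad\text{for all }\alpha\in B_l,\ \theta\in S^n.
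\end{equation}
Apply Lemma~\ref{lem:approx} to $\alpha^l$ and $\psi_{\alpha^l}/3$. The square root above is 1-Lipschitz in $w_\alpha$, and $\min\psi_{\alpha^l}>0$. So we obtain a dyadic vector $\alpha^{l+1}$ in the interior of $B_l$ with
\[
\psi_{\alpha^{l+1}}>0,\qquad t_{\alpha^{l+1}}\ge t_{\alpha^l}+\psi_{\alpha^l}/4.
\]
Since $t_{\alpha^l}<L+\Lambda$ for all $l$, it follows that $\psi_{\alpha^l}(\theta)\to0$ for every $\theta$. Take $\alpha\in\bigcap B_l$. By~\eqref{eq:ball}, $t_\alpha\le L+\Lambda$ and $D_\alpha(\theta)=\lim D_{\alpha^l}(\theta)$. Hence $\psi_\alpha=0$.
\end{proof}

The next lemma describes the competing paths.

\begin{lemma}\label{lem:arcs}
Let $X:[0,T]\to V$ be an admissible path with $x(0)=x(T)=0$ and $\int\omega=0$. Then $x_s=0$ wherever $x_1=0$. On each connected component $J$ of the set $\{t\,|\,x_1(t)\ne0\}$ the following holds.
\begin{enumerate}
\item[\emph{(1)}] The path is lightlike, $v$ is constant, and $x$ is given by~\eqref{eq:veronese} for a solution of~\eqref{eq:system} with $\theta\in S^n$ and $\rho=cse^{-s^3}$, where $c\ne0$. The variable $s$ runs from $0$ to $\infty$ if $c>0$, and from $\infty$ to $0$ if $c<0$.
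\item[\emph{(2)}] If $a=y_\alpha(0)$ for this solution, then $x=c\,x^{\alpha,\theta}(s)$, and the increment of $X$ over $J$ is $|c|D_\alpha(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:cs} and~\eqref{eq:null}, we have $g(q(x),\dot X)=0$ almost everywhere. Hence, wherever $x\ne0$,
\begin{equation}\label{eq:forced}
Q(x)=0,\qquad \dot X=\frac{q(x)}{\kappa|x|^2}.
\end{equation}
In particular, $x_1=0$ implies $x_s=0$, and on $J$ the path is lightlike with $\dot v=0$. Further, $x=0$ at both ends of $J$. Otherwise the equation $\dot x_1=x_1(x_1-3x_{s^3})/(\kappa|x|^2)$ would hold near an end, where $x_1=0$, and would force $x_1\equiv0$ near it.

On $J$ the point $x$ has the form~\eqref{eq:veronese} with $\theta\in S^n$. In the monotone parameter $\sigma$ defined by $d\sigma=\rho\,dt/(\kappa|x|^2)$, equation~\eqref{eq:forced} becomes $\rho X'=q(x)$. So $(p,\rho,\xi)$ solves~\eqref{eq:system}, and $s=s_0e^\sigma$, $\rho=\rho_0e^{\sigma-s^3}$. Since $\rho\to0$ at both ends of $J$, the parameter $\sigma$ runs over all of $\R$ and $s_0>0$. This proves~(1).

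The function $y=a+sz$ solves $dy/ds=Y(s,\alpha,y)$, and $ce^{-s^3}(y-a)=x_z\to0$ as $s\to0$. If $a=y_\alpha(0)$, then $y=y_\alpha$ by uniqueness for the Cauchy problem. The difference $\xi-ce^{-s^3}(e^U-1)$ now solves the homogeneous part of the last equation of~\eqref{eq:system}, so it is a constant multiple of $e^{U-s^3}$. It tends to zero as $s\to0$, so the constant is zero. Thus $x=c\,x^{\alpha,\theta}(s)$ and $dX/ds=c\lambda_\alpha(s,\theta)$. Together with the direction of $s$ given in~(1), this proves~(2).
\end{proof}

\emph{The endpoint.} Embed $K$ in $S^n$ and put $f(\theta)=L-\frac12\min_{\tilde\theta\in K}|\theta-\tilde\theta|$, where $L$ is large. Then $L-1\le f\le L$, and $f=L$ exactly on $K$. Let $\hat\alpha$ be given by Lemma~\ref{lem:length}, and write $\hat a=y_{\hat\alpha}(0)$ and $D=D_{\hat\alpha}$.

The equality $\psi_{\hat\alpha}=0$ gives first $|w_{\hat\alpha}|\le t_{\hat\alpha}\le\Lambda+1$, and then $t_{\hat\alpha}\ge\Lambda-O(1/L)$. It also shows that the unit timelike vectors $N_\theta=(X_*-D(\theta))/f(\theta)$ equal $(1,0,0,0)+O(1/L)$. The constants in these estimates depend only on $\Lambda$. We may therefore take $L$ so large that
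\begin{equation}\label{eq:pinch}
t_{\hat\alpha}(\theta)\ge2,\qquad \Lambda-1\le g\big(N_\theta,D(\tilde\theta)\big)\le\Lambda+2\qquad\text{for all }\theta,\tilde\theta\in S^n.
\end{equation}

Let $\Gamma_\theta$ be the arc $X^{\hat\alpha,\theta}$ followed by the segment from $D(\theta)$ to $X_*$. It is an admissible path of length $f(\theta)$. All the forms~\eqref{eq:forms} vanish along the segment, because $x=0$ there. Along the arc, $g(q,q)=|Q|^2=0$ and $g(\partial_iq,q)=\langle\partial_iQ,Q\rangle=0$. Also $v=0$ on the arc, and $x_1,x_s,x_\alpha,x_a$ are functions of $s$ that do not depend on $\theta$. By Lemma~\ref{lem:group}, all the paths $\Gamma_\theta$ end at the same point $P\in G$.

\medskip
\emph{The longest paths.} Let $X$ be any admissible path from $\id$ to $P$. It ends at $X_*$ and has $\int\omega=0$, so Lemma~\ref{lem:arcs} applies. Denote the constants that belong to an interval $J$ by $c_J,\alpha_J,a_J,\theta_J,v_J$. Outside these intervals $\dot x_s=0$ almost everywhere. Integration by parts gives
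\[
\int_Jx_1\,dx_s=\frac{c_J|c_J|}{2}\int_0^\infty\big(se^{-s^3}\big)^2ds,\qquad
\int_Jx_1^2\,dx_s=\frac{2|c_J|^3}{3}\int_0^\infty\big(se^{-s^3}\big)^3ds.
\]
Compare the integrals of $\Pi\,dx_s$ along $X$ and along $\Gamma_\theta$. For $\Pi=|x_\alpha-\hat\alpha x_1|^2+|x_a-\hat ax_1|^2$ we get
\[
\sum_J|c_J|^3\big(|\alpha_J-\hat\alpha|^2+|a_J-\hat a|^2\big)=0.
\]
So $\alpha_J=\hat\alpha$ and $a_J=\hat a$ for all $J$, and the increment of $X$ over $J$ is $|c_J|D(\theta_J)$. For $\Pi=x_1^2$, $\Pi=x_1$ and $\Pi=vx_1$ we get
\begin{equation}\label{eq:sums}
\sum_J|c_J|^3=1,\qquad\sum_Jc_J|c_J|=1,\qquad\sum_Jv_Jc_J|c_J|=0.
\end{equation}

Let $I$ be an interval with the largest $|c_J|$. Put $c=|c_I|\le1$, $\theta=\theta_I$ and $\delta=\sum_{J\ne I}|c_J|$. This sum is finite, because $J$ has duration at least $2|c_J|$. From $3c^2(1-c)\le1-c^3\le c^2\delta$ we obtain $1-c\le\delta/3$.

The intervals $J$ contribute nothing to the length. Integrate the inequality $\nu(\dot X)\le g(N_\theta,\dot X)$ over their complement, and use~\eqref{eq:pinch} and $\Lambda\ge3$:
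\begin{align*}
\ell(X)&\le g\Big(N_\theta,\,X_*-\sum_J|c_J|D(\theta_J)\Big)\\
&=f(\theta)+(1-c)\,g\big(N_\theta,D(\theta)\big)-\sum_{J\ne I}|c_J|\,g\big(N_\theta,D(\theta_J)\big)\\
&\le f(\theta)+\frac\delta3(\Lambda+2)-\delta(\Lambda-1)\le f(\theta)-\frac\delta3.
\end{align*}
Hence $\dist(\id,P)=L$, and the paths $\Gamma_\theta$ with $\theta\in K$ are longest.

Conversely, let $\ell(X)=L$. Then $\theta\in K$, the interval $I$ is the only one, and $\dot X$ is proportional to $N_\theta$ almost everywhere outside $I$. By~\eqref{eq:sums}, $c_I=1$ and $v_I=0$. The $v$-component of $N_\theta$ is positive and $v(0)=0$, so $I$ begins at $t=0$. Therefore $X=\Gamma_\theta$.

We have shown that $\LL(P)=\{\Gamma_\theta\,|\,\theta\in K\}$. At $t=1$ the path $\Gamma_\theta$ is still on its lightlike arc, so $\theta=x_\theta(1)/x_1(1)$. This formula defines a continuous bijection of the compact space $\LL(P)$ onto $K$, which is a homeomorphism.
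\end{proof}

\section{Carnot Groups of Step Two}

\begin{theorem}\label{th:two}
Let $G$ be a Carnot group of step at most~$2$ with a quadratic sub-Lorentzian structure. If $\dist(\id,P)>0$, then $\LL(P)$ is homeomorphic to a compact subanalytic set, and hence to a finite polyhedron.
\end{theorem}

The polyhedron can still be complicated.

\begin{example}
Let $K\ne\varnothing$ be a subset of the unit sphere in $\R^n$ given by equations $\langle B_iy,y\rangle=0$ with symmetric matrices $B_i$. Take $V=\R\times\mathbb C^n$, with points $(t,x+i\tilde x)$ and the form $t^2-|x|^2-|\tilde x|^2$. Let $\W$ be spanned by the constant forms and the forms $\langle x,d\tilde x\rangle$, $\tilde x_j\,dt$ and $\langle B_ix,d\tilde x\rangle$. The paths
\[
x+i\tilde x=(1-e^{-it/2})\,y,\qquad0\le t\le4\pi,
\]
with $y\in K$ have a common endpoint $P$. By the inequalities of Jensen and Wirtinger, the longest among all loops of this duration with $\int\langle x,d\tilde x\rangle=-\pi$ are given by the same formula with $y\in\mathbb C^n$, $|y|=1$. The remaining integrals force $y\in\R^n$ and $\langle B_iy,y\rangle=0$. So $\LL(P)$ is homeomorphic to $K$.
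\end{example}

\begin{proof}[Proof of Theorem~\ref{th:two}]
In exponential coordinates $(X,Z)\in V\oplus\g_2$, paths satisfy $\dot X=u$, $\dot Z=\frac12[X,u]$. For $\eta\in\g_2^*$ define a $g$-skew operator $A_\eta$ on $V$ by $g(A_\eta a,b)=\eta([a,b])$. It vanishes only for $\eta=0$. After a dilation we may assume that $\dist(\id,P)=1$.

\begin{lemma}\label{lem:smooth}
Every path in $\LL(P)$ is smooth and timelike.
\end{lemma}

\begin{proof}
The linear span of the curve $X$ contains a timelike vector, and the path is longest in the Carnot subgroup generated by this span. So we may assume that $X$ spans $V$. By the Pontryagin maximum principle~\cite[Ch.~12]{as}, there is a non-zero triple $(\nu_0,h_0,\eta)\in\{0,1\}\times V\times\g_2^*$ such that the vector $h(t)=h_0+A_\eta X(t)$ satisfies
\[
\nu_0\,\nu(a)\le g(h(t),a)\qquad\text{for all }a\in C^+,
\]
with equality at $a=\dot X(t)$ for almost all $t$. In particular, $h(t)\in C^+$.

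Suppose that $\nu_0=0$. The vector $\dot X$ is timelike on a set of positive measure. Almost everywhere on this set $h=0$, and hence also $A_\eta\dot X=\dot h=0$. So $A_\eta e=0$ for some timelike $e\in C^+$. The function $g(h(t),e)$ is then constant, hence zero, and $h\equiv0$ by~\eqref{eq:cs}. Since $X$ spans $V$, we get $h_0=0$ and $\eta=0$, a contradiction.

Thus $\nu_0=1$. The inequality forces $h$ to be timelike with $\nu(h)\ge1$. The equality then gives $\nu(h)=1$, with $\dot X$ proportional to $h$. In the length parameter the path solves the linear equation $\dot X=h_0+A_\eta X$.
\end{proof}

From now on we parametrize longest paths by length $\sigma\in[0,1]$, so that $\nu(u)\equiv1$. Since $\int_0^1t(u)\,d\sigma=T$, their controls $u$ are bounded in $L^1$, and the curves $X$ are uniformly bounded. We need covectors that work in $G$ itself and are bounded uniformly over $\LL(P)$.

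\begin{lemma}\label{lem:bounded}
There is $C>0$ such that every path in $\LL(P)$ satisfies $u=h+A_\eta X$ for some $h\in V$ and $\eta\in\g_2^*$ with $|h|,|\eta|\le C$.
\end{lemma}

\begin{proof}
Put $N=\dim G+1$ and $\Phi(u)=(X(1),Z(1),\ell)\in\R^N$. By Lemma~\ref{lem:smooth}, the map $\Phi$ is smooth on an $L^\infty$-neighbourhood of the control $u$ of a longest path. It is not locally open at $u$.

We use the following result~\cite[Theorem~20.3]{as}. A smooth map $\Phi$ is locally open at a critical point $u$ of corank $c$ if, for every covector $\lambda\ne0$ with $\lambda D_u\Phi=0$, the form $\lambda D_u^2\Phi$ has positive index at least $c$ on $\ker D_u\Phi$. This kernel has codimension $N-c$. So in our case there is $\lambda\ne0$ such that $\lambda D_u\Phi=0$ and $\lambda D^2_u\Phi$ has positive index less than $N$ on the whole space.

Write $\lambda\Phi=\nu_0\ell-g(\pi,X(1))-\eta(Z(1))$, where $\nu_0\in\R$ and $\pi\in V$. The first condition becomes
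\begin{equation}\label{eq:first}
\nu_0u=h+A_\eta X,\qquad h=\pi-\tfrac12A_\eta X(1).
\end{equation}
The second differential is
\begin{equation}\label{eq:second}
b\ \mapsto\ \nu_0\int_0^1\big(g(b,b)-g(u,b)^2\big)\,d\sigma-\int_0^1\eta([Y,b])\,d\sigma,\qquad Y(\sigma)=\int_0^\sigma b.
\end{equation}

We claim that $|\eta|\le C|\nu_0|$, with $C$ independent of the path. Otherwise there are longest paths $X_k$ with controls $u_k$ and multipliers $(\nu_k,h_k,\eta_k)$ such that $\nu_k\to0$ and $\eta_k\to\eta\ne0$. Choose $\sigma_k\le\frac13$ and $\tilde\sigma_k\ge\frac23$ at which $t(u_k)\le3T$. The vectors $e_k=X_k(\tilde\sigma_k)-X_k(\sigma_k)$ are bounded, $\nu(e_k)\ge\frac13$, and $A_{\eta_k}e_k\to0$ by~\eqref{eq:first}. Passing to a subsequence, we get a timelike limit $e\in C^+$ with $A_\eta e=0$.

Consider the functions
\[
\nu_k\,g(u_k,e)=g(h_k,e)-g(X_k,A_{\eta_k}e).
\]
The right-hand side shows that their oscillations tend to zero, and the left-hand side shows that their means tend to zero. On $C^+$ the norm $|a|$ is bounded by a multiple of $g(a,e)$. Hence $\nu_ku_k\to0$ uniformly, and $\nu_k\int|u_k|^2\to0$.

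So on each finite-dimensional subspace of $L^\infty$ the forms~\eqref{eq:second} converge to $-\int\eta([Y,b])$. Since $\eta\ne0$, this form is positive on the velocity of a suitably oriented planar loop. Running this loop on $N$ disjoint time intervals gives an $N$-dimensional subspace on which the limit is positive definite. This contradicts the bound on the index and proves the claim.

If $\nu_0=0$, then $\eta=0$ by the claim and $\pi=0$ by~\eqref{eq:first}, which is impossible. Divide~\eqref{eq:first} by $\nu_0$. The new $\eta$ is bounded, and so is the new $h=X(1)-A_\eta\int_0^1X\,d\sigma$.
\end{proof}

Let $\mathcal Z$ be the set of pairs $(h,\eta)$ with $|h|,|\eta|\le C$, $g(h,h)=1$ and $t(h)\ge0$ for which the control $u=e^{\sigma A_\eta}h$ leads to $P$. This set is compact and semianalytic. Each of its points gives an admissible path of length~1, and by Lemma~\ref{lem:bounded} we obtain a continuous surjection $\mathcal Z\to\LL(P)$.

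Since $\dim V=r+1$, the difference of two such controls solves a linear equation of order $2r+2$ with constant scalar coefficients. So two pairs give the same path if and only if the polynomial map
\[
\Psi(h,\eta)=\big(h,\,A_\eta h,\,\dots,\,A_\eta^{2r+1}h\big)
\]
takes the same value at them. Therefore $\LL(P)$ is homeomorphic to the compact subanalytic set $\Psi(\mathcal Z)$. Every such set has a finite triangulation~\cite{hardt}.
\end{proof}

\section{Dimension Theorem}

Here we allow arbitrary cones and anti-norms. Let $M$ be a sub-Lorentzian manifold that satisfies the assumptions of~\cite[Theorem~1]{lp}; Carnot groups are examples. We use only the following consequences of these assumptions. There is a smooth function $t$ on $M$ by which admissible paths can be parametrized. The distance from a point to any point reachable from it is finite, and the set $\LL$ of longest paths between them is compact in the uniform metric.

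A \emph{continuum} is a non-empty connected compact metric space. It is \emph{non-degenerate} if it is not a point. Dimension means covering dimension.

\begin{theorem}\label{th:dim}
Let $\LL$ be the set of longest paths between two points of such a manifold $M$. If $\dim\LL>\dim M$, then $\LL$ contains a homeomorphic copy of a product of two non-degenerate continua.
\end{theorem}

\begin{proof}
Assume that there is no such product. We may suppose that the paths are defined on $[0,T]$ with $T>0$. For $\gamma\in\LL$ and $t\in[0,T]$, let $E^-(\gamma,t)$ be the connected component of $\gamma$ in the set of longest paths that coincide with $\gamma$ on $[t,T]$. Define $E^+(\gamma,t)$ in the same way using $[0,t]$. The first set increases with $t$ and is a point for $t=0$. The second decreases and is a point for $t=T$.

If two longest paths meet, we can exchange their parts after the meeting point. The sum of the lengths does not change, so both new paths are longest. Hence the component of $\gamma$ in the set of longest paths through $\gamma(t)$ is homeomorphic to $E^-(\gamma,t)\times E^+(\gamma,t)$. By assumption one of the factors is a point, and the component coincides with the other factor.

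Fix $\varepsilon>0$. The sets $\{(\gamma,t)\,|\,\diam E^\pm(\gamma,t)\ge\varepsilon\}$ are closed, because a sequence of continua in $\LL$ has a subsequence that converges to a continuum in the Hausdorff metric. Put
\begin{align*}
t^-(\gamma)&=\min\big(\{T\}\cup\{t\,|\,\diam E^-(\gamma,t)\ge\varepsilon\}\big),\\
t^+(\gamma)&=\max\big(\{0\}\cup\{t\,|\,\diam E^+(\gamma,t)\ge\varepsilon\}\big).
\end{align*}
The function $t^-$ is positive and lower semicontinuous. The function $t^+$ is less than $T$ and upper semicontinuous. Moreover $t^+<t^-$, since otherwise both factors would be non-degenerate at $t=t^+(\gamma)$. A partition of unity gives a continuous function $\vartheta$ on $\LL$ with $t^+<\vartheta<t^-$.

Consider the continuous map $\LL\to M$, $\gamma\mapsto\gamma(\vartheta(\gamma))$. The paths in one fibre pass through the same point, necessarily at the same time. So the components of the fibres have diameter less than $\varepsilon$. Collapsing these components to points, we factor the map through a compact metric space $\LL_\varepsilon$ so that $\LL_\varepsilon\to M$ has totally disconnected fibres (the monotone--light factorization~\cite{whyburn}).

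It remains to apply two classical theorems on compact metric spaces~\cite[\S\S\,1.10, 1.12]{engelking}. A continuous map with totally disconnected fibres does not lower dimension, so $\dim\LL_\varepsilon\le\dim M$. If for each $\varepsilon>0$ a space has a continuous map with fibres of diameter less than $\varepsilon$ to a space of dimension at most $\dim M$, then its own dimension is at most $\dim M$. Thus $\dim\LL\le\dim M$.
\end{proof}

\begin{corollary}
No single manifold $M$ as above has all non-empty finite-dimensional compact metric spaces among its sets of longest paths. In particular, the group in Theorem~\ref{th:main} must depend on $n$. Some infinite-dimensional continuum is not a set of longest paths in any such $M$.
\end{corollary}

\begin{proof}
R.\,H.~Bing~\cite{bing} constructed hereditarily indecomposable continua of every finite dimension and of infinite dimension. In such a space no subcontinuum is a union of two proper subcontinua. A product $E\times\tilde E$ of non-degenerate continua contains such a union, namely $(E\times\{b\})\cup(\{a\}\times\tilde E)$. So a Bing continuum of dimension greater than $\dim M$ is not a set of longest paths in $M$.
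\end{proof}

\section{Discussion of the Result}

Theorem~\ref{th:main} is a converse to the existence theorem of~\cite{lp}. For finite-dimensional sets of longest paths, non-emptiness and compactness are the only topological restrictions. This holds already for left-invariant structures with a circular cone and a quadratic length, in the lowest step that Theorem~\ref{th:two} allows.

The sets $\LL(P)$ have been found explicitly in some low-dimensional problems. On the Heisenberg group the longest path is unique~\cite{ss,brz}. In the first flat Martinet problem of Yu.\,L.~Sachkov~\cite{martinet} there are one or two longest paths, and some of them, like ours, consist of a timelike and a lightlike part. The causal type of extremals for general anti-norms is studied in~\cite{extremals}. In sub-Riemannian geometry, A.\,A.~Agrachev, A.~Gentile and A.~Lerario~\cite{agl} showed that the geodesics to a vertical point of a generic Carnot group of step~2 are organized in compact manifolds. We know of no earlier quadratic sub-Lorentzian structure on a Carnot group with a set of longest paths that is not a polyhedron.

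Complicated dynamics is known to occur in nilpotent control problems. E.~Hakavuori~\cite{hakavuori} proved that the trajectories of any polynomial differential equation lift to abnormal curves of some Carnot group; that result does not address optimality. M.\,I.~Zelikin, L.\,V.~Lokutsievskiy and R.~Hildebrand~\cite{zlh} found chaos on finite time intervals, and Cantor-like invariant sets, in an optimal synthesis. In their model problem the optimal trajectory from each point is unique.

Several of our tools come from earlier work. The idea of storing a function in the digits of a parameter and reading them by fast oscillations comes from the universal differential equations of M.~Boshernitzan~\cite{boshernitzan} and of O.~Bournez and A.~Pouly~\cite{bp}. Those results give approximations, while we need the exact equality of Lemma~\ref{lem:length}. The reduction of a polynomial system to a quadratic one is classical, see~\cite{kerner}. The proof of Theorem~\ref{th:two} follows the sub-Riemannian approach to subanalyticity through second-order conditions and compactness of covectors, see A.\,A.~Agrachev and J.-P.~Gauthier~\cite{ag}. The additional difficulty here is that the set of unit timelike velocities is not compact.

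The points $P$ constructed in Theorem~\ref{th:main} lie on the boundary of the reachable set, and the rank of $G$ is very large. We do not know whether the theorem holds for interior points, or for groups of rank~2 and higher step. Theorem~\ref{th:dim} gives only a necessary condition, so the description of the infinite-dimensional sets of longest paths also remains open.

\end{document}
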